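# Subexponential Convergence of a Markov Chain Redistricting Simulator on the Square Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simulated redistricting plans are a useful benchmark only if the simulator is close to its target distribution. The main theorem of Fifield, Higgins, Imai and Tarr identifies the limit of their Markov chain under three assumptions, but gives no rate of convergence. We first remove the assumptions for a slightly modified chain on any connected graph. We then prove a rate on the square grid. With $m$ units and $n$ contiguous districts of unrestricted size, the chain approaches the uniform distribution from every starting plan within $\exp\{O(n^{1/4}m^{7/8}\log^2 m)\}$ steps. The same bound holds for the single-node flip walk, and a slightly weaker one holds under any bounded weighting of cut edges. For fixed $n$, the exponential bottlenecks known for the flip walk on other planar graphs therefore do not occur on the grid. Hard population constraints are not covered.

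**Keywords:** gerrymandering, graph cuts, flip walk, mixing time, self-avoiding walk, Swendsen-Wang algorithm

## 1 Introduction

An enacted redistricting plan is often judged by comparing it with a random sample of alternatives. Fifield *et al.* (2017, 2020) generate such samples with a Markov chain on the partitions of an adjacency graph into connected districts, building on Swendsen and Wang (1987) and Barbu and Zhu (2005). Their Theorem 1 states that the stationary distribution is uniform. It assumes irreducibility, a condition ensuring aperiodicity, and an independence condition on the number of components moved. It also concerns an acceptance ratio that is replaced in practice by an approximation.

Later work clarified when chains of this kind are irreducible (Akitaya *et al.*, 2022, 2023). The known results on their speed with few districts, however, are negative. The flip walk, which moves one node at a time, can need exponentially many steps with two districts. This happens on bounded-degree triangulations (Najt *et al.*, 2019) and on 2-connected subgraphs of the grid (Frieze and Pegden, 2022). On the square grid itself, Najt *et al.* report slow mixing in simulations. To our knowledge, no upper bound better than the trivial $\exp\{O(m)\}$ has been published for the uniform distribution on an $m$-node square grid, even with two districts.

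In Section 2, we give such a bound. We first state an exact, unconditional version of the theorem of Fifield *et al.* for a slightly modified algorithm. Our main result then shows that on the square grid this algorithm and the flip walk mix in time $\exp\{m^{7/8+o(1)}\}$ for any fixed number of districts. The bound remains subexponential for up to $m^{1/2-\delta}$ districts, for any fixed $\delta>0$. With a larger exponent, it extends to bounded weights on cut edges. Section 3 shows that no polynomial bound can hold for all such weights, and Section 4 concludes. All proofs are in the Supplementary Appendix.

## 2 The Methodology and Its Guarantees

In this section, we define the simulator, state the two theorems, and compare them with earlier results.

### 2.1 Redistricting Plans as Graph Cuts

Let $G=(V,E)$ be a connected graph with $m$ nodes, and let $2\le n\le m$. A *plan* $\mathbf v$ is a partition of $V$ into $n$ nonempty connected sets, called *districts*. We write $\Omega(G,n)$ for the set of plans and $\operatorname{cut}(\mathbf v)$ for the set of edges joining different districts. The target distribution $\pi$ is proportional to a positive function $g$ on $\Omega(G,n)$.

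A *cluster move* takes a connected subset $X$ of a district $A$, with $A\setminus X$ nonempty and connected, and gives it to an adjacent district. A *flip* is a cluster move with $|X|=1$. The reverse of a cluster move is again a cluster move.

### 2.2 An Exact Version of the Basic Algorithm

Fix $q\in(0,1)$ and a distribution for $R$ on $\{0,1,2,\dots\}$ with $0<\Pr(R=1)<1$.

**Algorithm 1.** *From the current plan $\mathbf v$, proceed as follows.*

**Step 1 (Form components):** *Turn on each edge outside $\operatorname{cut}(\mathbf v)$ independently with probability $q$. Let $B(\mathbf v)$ be the set of components of the turned-on graph that are adjacent to another district.*

**Step 2 (Select):** *Draw $R$. Draw $C_1,\dots,C_R$ independently and uniformly from $B(\mathbf v)$. For each $C_i$, draw a destination uniformly from the other districts adjacent to it.*

**Step 3 (Check):** *Stay at $\mathbf v$ if two of the $C_i$ coincide or are adjacent, or if deleting all of them leaves a district empty or disconnected. Otherwise, let $\mathbf v^*$ result from moving each $C_i$ to its destination.*

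**Step 4 (Accept or reject):** *Move to $\mathbf v^*$ with probability*

$$\min\left\{1,\ \frac{g(\mathbf v^*)}{g(\mathbf v)}\left(\frac{|B(\mathbf v)|}{|B(\mathbf v^*)|}\right)^{R}(1-q)^{|\operatorname{cut}(\mathbf v)|-|\operatorname{cut}(\mathbf v^*)|}\right\},\tag{1}$$

*where $B(\mathbf v^*)$ is computed from the same turned-on edges.*

For constant $g$, expression (1) is the approximate ratio in equation (5) of Fifield *et al.* (2017). Their algorithm redraws an inadmissible selection. Staying in place instead makes the ratio exact.

**Theorem 1.** *For every connected graph $G$, every $2\le n\le m$ and every positive $g$, Algorithm 1 is irreducible, aperiodic and reversible with respect to $\pi$.*

### 2.3 Rate of Convergence and Soft Constraints

Let $t_{\rm mix}(\varepsilon)$, for $0<\varepsilon<1$, be the number of steps after which the chain is within total variation distance $\varepsilon$ of $\pi$ from every starting plan. We consider targets of the form

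$$g(\mathbf v)=\exp\Big\{-\sum_{e\in\operatorname{cut}(\mathbf v)}w_e-\Psi(\mathbf v)\Big\},\qquad |w_e|\le W,\quad 0\le\Psi\le\Lambda.\tag{2}$$

The uniform distribution has $W=\Lambda=0$. Positive weights $w_e$ favor short district boundaries. The function $\Psi$ is arbitrary. For example, the equal population penalty of Fifield *et al.* at inverse temperature $\beta$ has $\Lambda\le2\beta n$.

**Theorem 2.** *Let $G$ be the $L\times L$ grid, let $m=L^2$ and $2\le n\le m$, and let $g$ be given by (2). There is a constant $C$, depending only on $q$ and $\Pr(R=1)$, such that Algorithm 1 satisfies the following bounds.*

*(a) If $W=0$, then*
$$t_{\rm mix}(\varepsilon)\le\exp\big\{C\big(n^{1/4}m^{7/8}\log^2m+\Lambda\big)\big\}\log(2/\varepsilon).$$

*(b) For every $W$,*
$$t_{\rm mix}(\varepsilon)\le\exp\big\{C\big((1+W)\,n^{1/7}m^{13/14}\log^2m+\Lambda\big)\big\}\log(2/\varepsilon).$$

*More generally, both bounds hold, with $C=C(c_0)$, for every $\pi$-reversible chain $P$ on $\Omega(G,n)$ such that, for some $c_0>0$,*
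$$P(\mathbf v,\mathbf v)\ge\frac{c_0}{m^2},\qquad P(\mathbf v,\mathbf v')\ge\frac{c_0}{m^2}\min\Big\{1,\frac{g(\mathbf v')}{g(\mathbf v)}\Big\}\tag{3}$$
*for every plan $\mathbf v$ and every flip $\mathbf v\to\mathbf v'$.*

We make three remarks. First, condition (3) holds for the lazy flip walk, which picks a node and a district uniformly and applies the Metropolis rule.

Second, the difficulty is topological. Districts may wind around one another many times, so half of one plan cannot simply be joined to half of another. The chain has to unwind the districts without passing through a set of exponentially smaller weight. Long boundaries cannot be dismissed as unlikely: with two districts, the boundary of a uniform plan is a supercritical self-avoiding curve (Najt *et al.*, 2019; see Duminil-Copin *et al.*, 2014).

Third, the proof cuts the grid into horizontal strips and records how district boundaries cross each strip. The key step, Lemma 6, shows that requiring fewer boundary curves in a strip can reduce the total weight of its configurations only slightly, provided one curve still crosses it. We then simplify any plan along a path on which almost every strip only loses curves or holds a few short ones.

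### 2.4 Comparison with Existing Results

Theorem 1 is a modest step. Its irreducibility argument is the one Akitaya *et al.* (2022) use for recombination moves. Akitaya *et al.* (2023, Theorem 5) prove that flips connect $\Omega(G,n)$ for every 2-connected $G$ and every $n$, and we use this result. Work on irreducibility under population constraints (e.g., Cannon, 2023; Emre *et al.*, 2026) addresses a different question.

The result closest to Theorem 2 is due to Frieze and Pegden (2022). They obtain mixing time $\operatorname{poly}(m)\,2^{O(\sqrt m)}$ on the grid for a Glauber chain with linearly many districts of bounded size. Their argument copies one plan onto another district by district, which requires small districts. Theorem 2 treats the opposite regime, where their results are lower bounds on other grid subgraphs. Subexponential sampling by methods other than Markov chains is already possible (Cai *et al.*, 2024). Our result concerns the convergence of the chains themselves.

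Several of our tools have precedents. Decomposing a chain into classes follows Madras and Randall (2002). Matching boundary values with an extremal Lipschitz function appears in Cohn *et al.* (2001), and tree-valued height functions are studied by Menz and Tassy (2020). Joining lattice polygons by local changes is in the spirit of Madras (1995).

## 3 A Limit to Improvement

The exponents in Theorem 2 may not be optimal, but part (b) cannot be improved to a polynomial bound. A single cheap line across the state, such as a river, can trap the boundary.

**Proposition 1.** *For every $q\in(0,1)$ there are $W,c>0$ with the following property. Let $n=2$ and $\Psi=0$, and let $L$ be even and sufficiently large. Put $w_e=0$ on the edges between the two middle rows of the $L\times L$ grid and $w_e=W$ elsewhere. Then Algorithm 1 has $t_{\rm mix}(1/4)\ge\exp(c\sqrt m)$.*

## 4 Concluding Remarks

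With a small change, the simulator of Fifield *et al.* converges to its exact target on every connected graph. On the square grid with a fixed number of districts, it converges in subexponential time from every start. The bound is asymptotic and is far too large to guide run lengths in practice. We have not determined whether the uniform case mixes in polynomial time, nor treated chains confined to population-balanced plans.

## A Supplementary Appendix

### A.1 Proof of Theorem 1

*Detailed balance.* Consider an outcome of Steps 1 and 2 that passes Step 3. Call what is left of a district after deleting the $C_i$ its *remainder*. All neighbors of $C_i$ lie in remainders. Because the district of $C_i$ is connected, its own remainder is among these. Hence $\mathbf v^*$ is a plan.

The same turned-on edges and the same list $C_1,\dots,C_R$, with the old districts as destinations, form an admissible outcome leading from $\mathbf v^*$ to $\mathbf v$. This pairs outcomes bijectively. Each $C_i$ has the same number of possible destinations in both directions. The ratio of the reverse probability to the forward probability is therefore
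$$\big(|B(\mathbf v)|/|B(\mathbf v^*)|\big)^R(1-q)^{|\operatorname{cut}(\mathbf v)|-|\operatorname{cut}(\mathbf v^*)|}.$$
So (1) gives detailed balance for each pair of outcomes, and summing gives reversibility.

*Aperiodicity.* The chain stays in place if $R=0$, or if $R\ge2$ and $C_1=C_2$. Thus $P(\mathbf v,\mathbf v)\ge\Pr(R\ne1)/m$.

*Irreducibility.* Every cluster move has positive probability. We show by induction on $n$ that cluster moves connect all plans, the case $n=1$ being trivial. Choose a node $u$ with $G-u$ connected, and let $A$ be its district. If $A\ne\{u\}$, some component of $A\setminus\{u\}$ is adjacent to another district, and we move it there. Repeating this makes $\{u\}$ a district. Now apply the induction hypothesis to $G-u$ with $n-1$ districts. □

### A.2 Proof of Theorem 2

Algorithm 1 satisfies (3) on the grid. A given flip is proposed with probability at least $\Pr(R=1)(1-q)^4/(4m)$. It is accepted with probability at least $m^{-1}(1-q)^4\min\{1,g(\mathbf v')/g(\mathbf v)\}$. It therefore suffices to prove the last assertion of the theorem. Until the end of Section A.2.5 we take $\Psi=0$, and all constants in $O(\cdot)$ are absolute.

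#### A.2.1 Definitions

View the nodes as unit *cells* of $[0,L]^2$, and each edge as the side shared by two cells. Corners of cells are called *points*. Two cells *touch* if they share a point, and $\|\cdot\|$ denotes the sup-norm distance between cells.

Fix an integer $k\ge2$ with $b=k^6\le L$, and assume $n\le L$. Divide the rows into consecutive *strips*, each with between $b$ and $2b$ rows. A strip $S$ has fewer than $4bL$ *inner* edges, meaning edges between two of its cells. Its *rim* is the cycle of cells in its first and last rows and columns. For $I\subseteq S$, let $\partial I$ be the set of inner edges between $I$ and $S\setminus I$. Put
$$\ell=k^4L\log m,\qquad\theta=(k^4+Wk^5)L\log^2m,\qquad\Delta=\frac Lb\,\theta+(1+W)nbL.$$

An *arc* is a simple path of inner edges whose endpoints lie on the top or bottom side of $S$. It is *crossing* if it joins the top to the bottom. A *loop* is a simple closed path of inner edges. A *diagram* $\eta$ is a set of arcs with no common points, at least one of which is crossing. We also regard $\eta$ as a set of edges. Its *type* $\tau$ is the set of endpoint pairs of its arcs. Define
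$$Z_S(\tau)=\sum_{\eta\text{ of type }\tau}\exp\Big(-\sum_{e\in\eta}w_e\Big).$$

Disjoint arcs divide $S$ into *regions*, each a connected set of cells. The regions and arcs of a diagram are the vertices and edges of a tree $T$. Let $h:S\to T$ send each cell to its region. The type determines $T$ and the values of $h$ on the rim. The map $h$ is *Lipschitz*, meaning that touching cells have equal or adjacent values.

We use the following form of the duality between minimal cuts and cycles.

**(D)** If $S$ is split into two connected sets, each meeting the rim in a nonempty interval, then the edges between them form a single simple path joining two points of the perimeter.

Given a plan, a strip other than the first or last is *regular* if its inner cut edges form a diagram, and *empty* if it has no inner cut edge. All remaining strips, including the first and last, are *singular*.

Two plans are in the same *class* if they have the same regular strips, with the same types, and their cuts agree on all edges not inner to those strips. Write $[\mathbf v]$ for the class of $\mathbf v$.

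Replacing a diagram by another of the same type yields a plan: give each region the district of its rim cells. Hence a class is a product over its regular strips, and $g$ is a product weight on it. Let $\zeta_S(\mathbf v)=Z_S(\tau)$ if $S$ is regular of type $\tau$. Otherwise let $\zeta_S(\mathbf v)=\exp(-\sum w_e)$, summed over the inner cut edges of $S$. At most $m/b$ edges lie between strips, so the total weight of a class satisfies
$$g([\mathbf v])=e^{O(Wm/b)}\prod_S\zeta_S(\mathbf v),\qquad|\log\zeta_S(\mathbf v)|\le\kappa:=4(1+W)bL.\tag{4}$$

#### A.2.2 Lemmas

The first lemma is a variant of the shrinking argument of Akitaya *et al.* (2023).

**Lemma 1.** *Let $K\subseteq A$ be nonempty connected node sets in a 2-connected graph. If some node of $A\setminus K$ has a neighbor outside $A$, then one such node $u$ has $A\setminus\{u\}$ connected.*

*Proof.* Among these nodes, choose $u$ to maximize the size of the component $K_u$ of $A\setminus\{u\}$ containing $K$. Suppose there is another component. Since $u$ is not a cut node of the graph, that component contains a node $u'$ with a neighbor outside $A$. Then $K_{u'}\supseteq K_u\cup\{u\}$, a contradiction. □

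**Lemma 2.** *In a 2-connected graph, a cluster move of $X$ can be carried out by flips of nodes of $X$ only.*

*Proof.* Let $D$ be the destination. Order $X$ as $u_1,u_2,\dots$ so that each node is adjacent to $D$ or to an earlier node. Suppose that $u_1,\dots,u_{i-1}$ have joined $D$, that only nodes of $X$ have moved, and that $u_i$ lies in a district $A\ne D$.

The set $K=A\setminus X$ is nonempty and connected. While $A\cap X\ne\emptyset$, some node of $A\cap X$ has a neighbor outside $A$, because $X\cup D$ is connected. By Lemma 1 we can keep flipping nodes of $A\cap X$ to adjacent districts. When the node supplied is $u_i$, we flip it to $D$ and pass to $i+1$. □

**Lemma 3.** *Every plan has at most $6n$ singular strips. The number of classes is $e^{O(\Delta)}$.*

*Proof.* Identify the perimeter of $[0,L]^2$ to one point. The cut becomes a plane graph with $n$ faces and minimum degree at least two. Euler's formula gives $\sum(\deg-2)\le2n-4$. So at most $2n$ strips have an interior point of degree at least three, or an inner cut edge meeting the left or right side. At most $n$ strips contain a loop, since a loop encloses a whole district.

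Apart from the first and last, any other singular strip contains disjoint arcs, none of them crossing. One district then joins its left and right sides. A second district meets the strip but cannot pass through it, so the highest or lowest row of that district lies in the strip. This happens for at most $2n$ strips. The total is at most $5n+2\le6n$.

A type is a noncrossing pairing, so a strip has at most $3^{2L}$ types. The number of classes is thus at most $2^{m/b}(3^{2L}+2)^{L/b}\,2^{24nbL}=e^{O(\Delta)}$. □

**Lemma 4.** *Two diagrams of the same type are connected by flips of non-rim cells, through diagrams of that type.*

*Proof.* We move any diagram to one that depends only on its type. Root $T$. For a non-root vertex $t$, let $A_t$ be its region and $U_t$ the union of the regions in its subtree. Both $U_t$ and its complement are connected, and $U_t$ meets the rim in an interval fixed by the type. We process the non-root vertices, children before parents.

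Let $N_t$ consist of that interval and all cells touching some $U_s$ with $s$ a child of $t$. Then $N_t$ is connected and $N_t\subseteq U_t$. Let $M_t$ be the component of $S\setminus N_t$ containing the rest of the rim. It contains $S\setminus U_t$ and has connected complement. By (D), $\partial M_t$ is an arc. This arc shares no point with the arcs $\partial U_s$, because no cell of $M_t$ touches $U_s$. The set $K=A_t\setminus M_t$ is the region between these disjoint arcs, so it is connected.

While $A_t\cap M_t\ne\emptyset$, one of its cells has a neighbor outside $A_t$, as $M_t$ is connected. Lemma 1, applied in $S$, supplies such a cell whose removal leaves $A_t$ connected. This cell touches only $A_t$ and the parent region, and we flip it to the parent region.

After the flip, $h$ is still Lipschitz, and all regions are connected and keep their rim cells. Two disjoint connected sets cannot form a checkerboard around a point, so interior points have degree zero or two. There is no loop, since every region meets the rim. The cut is therefore a diagram of the same type.

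At the end, $U_t=S\setminus M_t$. This set depends only on the type and the sets $U_s$, and no other $U_{t'}$ has changed. By induction, the final diagram depends only on the type. □

#### A.2.3 Comparing the Weights of Types

The next lemma repairs an imperfect configuration at little cost. The constants in its conclusion depend on those in its hypotheses.

**Lemma 5.** *Let $\xi$ be a diagram, and let $I\subseteq S$ contain no cell with a side on $\xi$. Suppose $H=\xi\cup\partial I$ has $O(k^2L)$ points of degree four and differs from a diagram $\eta$ in $O(\ell)$ edges. Then there is a diagram $\eta'$ of the same type as $\xi$ with $|\eta\triangle\eta'|=O(k\ell)$. Moreover, $\eta\triangle\eta'$ belongs to a family of $e^{O(\ell\log m)}$ edge sets that does not depend on $\xi$, $I$ or $\eta$.*

*Proof.* **Step 1 (Remove points of degree four).** Such a point is either the center of a checkerboard of $I$, or a point of $\xi$ that is a corner of exactly one cell of $I$. Deleting cells from $I$ creates no point of the second kind. Deleting a whole row, a whole column, or a maximal vertical segment of $I$ creates none of the first kind. Indeed, every affected $2\times2$ block then has two adjacent cells outside $I$.

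Delete from $I$ the two side columns, the top and bottom $k+10$ rows, and every $k^2$-th row. Then, for each remaining point of degree four, delete the maximal vertical segment of $I$ through one of its cells. Each segment has at most $k^2$ cells, so $O(\ell)$ edges change in all.

Now $H$ is a disjoint union of $\xi$ and some loops, and the loops are at distance at least $k+10$ from the top and bottom. Each loop has an edge outside $\eta$, so there are $O(\ell)$ loops.

**Step 2 (A local rule).** To *toggle* a set of cells is to replace $H$ by its symmetric difference with the boundary of that set. Suppose a loop $\lambda$ has a corner $o=(0,0)$ with edges to $(-1,0)$ and $(0,-1)$. Call $o$ *open to the right* if

- $(0,-1)$ is not joined to $(-1,-1)$, and
- none of $(0,1)$, $(1,0)$, $(1,-1)$ lies on a loop, except that $(1,-1)$ may be joined to $(0,-1)$ in $\lambda$.

*Open upward* is the mirror image in the line $x=y$. The three points in the second condition will always be interior to $S$.

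*Claim: if $o$ is open to the right and $(1,0)$ or $(1,-1)$ lies on an arc, then toggling at most two nearby cells merges $\lambda$ into an arc, keeping the endpoints of that arc.*

If $\lambda$ and an arc contain opposite sides of a nearby cell, toggle that cell. Assume this does not happen. If $(1,-1)$ were on an arc, then $\lambda$ would continue to $(0,-2)$ and the arc would have a vertical edge at $(1,-1)$, giving such a cell. So $(1,0)$ is on an arc, whose edges there must go up and right.

If $(0,1)$ is on an arc, it has no edge to the left or down, so it is joined to $(1,1)$. The boundary of the domino $[0,1]\times[-1,1]$ thus meets $\lambda$ in one path, meets the arc in one path, and meets nothing else. Toggling the domino proves the claim.

If neither point is on an arc, we *push right* by toggling $[0,1]\times[-1,0]$. This enlarges $\lambda$ and creates a corner at $(1,0)$. An *upward push* is the mirror image.

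**Step 3 (Remove the loops one at a time).** Let $\gamma$ be a crossing arc. By reflection, assume that some loop lies to its left. Among the points of all such loops, take $o$ maximizing $x+y$, and make it the origin. The edges of its loop $\lambda$ at $o$ go left and down.

If $\lambda$ is a unit square, delete it. Otherwise $o$ is open to the right or upward. To see this, note that a loop through a point adjacent to $\lambda$ also lies left of $\gamma$. Such a loop has $x+y\le0$ everywhere, and its edges go left and down wherever $x+y=0$.

Push in an open direction, and then alternate the two directions, stopping as soon as the claim applies. After $i\ge1$ pushes, the new corner is the only point with $x+y\ge i$ on any loop left of $\gamma$. It is therefore open in the other direction. If the claim has not yet applied, stop after the first upward push for which $i\ge4$ and the height of the corner above the bottom of $S$ is divisible by $k$. This takes at most $k+3$ upward pushes.

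If the corner is now $(x,y)$, then $\lambda$ contains the path
$$(x-1,y),\ (x,y),\ (x,y-1),\ (x,y-2),\ (x-1,y-2).$$
Consider $(x,y+1)$, $(x,y-3)$ and the three points $(x+1,y')$ with $y-2\le y'\le y$. They have positive coordinate sum and were not added to $\lambda$, so they lie on no loop. Hence $(x,y)$ is open to the right, and so is $(x,y-2)$ after reflection in a horizontal line.

If one of the three points $(x+1,y')$ is on an arc, apply the claim. Otherwise toggle $[x,x+1]\times[y-2,y]$ and repeat with $x+1$ in place of $x$. Because $\gamma$ separates $\lambda$ from the right side, this ends in a merger before that side is reached. The margins from Step 1 keep the construction away from the top and bottom. The other loops are unchanged, so we can continue until a diagram $\eta'$ of the type of $\xi$ remains.

Each removal changes $O(k)$ edges, apart from edges within distance three of the horizontal lines at heights divisible by $k$. There are $O(k^5L)$ edges of the latter kind in all. So $|\eta\triangle\eta'|=O(k\ell)$.

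Each removal is specified by $O(\log m)$ bits: its starting point, its orientation, two lengths and the final local change. Thus $\eta\triangle\eta'$ is specified by $O(\ell\log m)$ bits. □

**Lemma 6.** *Let $\tau$ and $\tau'$ be types of diagrams in $S$. Suppose that (i) $\tau'\subseteq\tau$, or (ii) some diagram of type $\tau'$ has at most $20b$ edges. Then $Z_S(\tau')\ge e^{-O(\theta)}Z_S(\tau)$.*

*Proof.* For each $\eta$ of type $\tau$, we construct $\xi$ of type $\tau'$ and a set $I$ satisfying the hypotheses of Lemma 5. The resulting map $\eta\mapsto\eta'$ is at most $e^{O(\ell\log m)}$-to-one and changes weights by a factor $e^{O(Wk\ell)}$. This gives the lemma.

In case (ii), let $\xi$ be the short diagram. Let $I$ consist of the cells at odd depth in the tree of $\eta$ that have no side on $\xi$. Then $\xi\cup\partial I$ differs from $\eta$ in $O(b)$ edges, so it has $O(b)$ points of degree four. Since $b\le L$, the hypotheses hold.

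In case (i), call an arc of $\eta$ *kept* if its endpoint pair is in $\tau'$, and *dropped* otherwise. Erasing the dropped arcs could change too many edges. Instead we reconnect the arcs while preserving almost all of their edges.

**Step 1 (A new Lipschitz map).** Root $T$. Contracting the dropped arcs gives the rooted tree $T'$ of $\tau'$ and a Lipschitz map $\bar h:S\to T'$. Attach an extra vertex to $T'$, at depth $-1$, as the parent of its root.

For a cell $u$, let $d(u)$ be the depth of $\bar h(u)$. Let $\chi(u)\in\{0,1\}$ be the parity of the number of dropped arcs between $h(u)$ and the root. Define
$$c(u)=\max_{r\in\text{rim}}\{d(r)-\|r-u\|\},\qquad\sigma(u)=d(u)-c(u).$$
Both $c$ and $d$ change by at most one between touching cells. Also $\sigma\ge0$, with equality on the rim.

Put $J=k^4$. By averaging, there is $j\in\{1,\dots,J\}$ such that at most $5|S|/J=O(k^2L)$ cells have $|\sigma-j|\le2$. Call these cells *critical*. Set
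$$h'(u)=\begin{cases}\text{the parent of }\bar h(u),&\text{if }\chi(u)=1\text{ and }\sigma(u)>j,\\ \bar h(u),&\text{otherwise.}\end{cases}$$
On the rim, $h'=\bar h$.

To see that $h'$ is Lipschitz, let $u$ and $u'$ touch. If $\bar h(u)=\bar h(u')$, their new values are equal or adjacent. Otherwise, say $\bar h(u')$ is the parent of $\bar h(u)$. Their regions are then separated by one kept arc, so $\chi(u)=\chi(u')$. Moreover,
$$\sigma(u')=d(u)-1-c(u')\le\sigma(u).$$
So if the value at $u'$ is changed, the value at $u$ is changed too. In every case the new values are equal or adjacent.

**Step 2 (Few edges change).** Let $H$ be the set of inner edges across which $h'$ changes. Comparing parities of depths gives
$$H\triangle\eta=\partial Y,\qquad Y=\{u:\chi(u)=1,\ \sigma(u)\le j\}.$$
On a $2\times2$ block without a critical cell, either $\sigma\le j$ throughout or $\sigma>j$ throughout. In both cases $H\subseteq\eta$ inside the block. Thus $H$ has $O(k^2L)$ points of degree four.

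Call a cell *stuck* if its region is separated from the parent region by a dropped arc. A stuck cell touches no cell with smaller $d$. An edge of $\partial Y$ with no critical cell has $\sigma\le j$ on both sides, so it lies on a dropped arc and one of its cells is stuck. To prove $|H\triangle\eta|=O(\ell)$, it therefore suffices to show that $O(JL\log m)$ stuck cells have $\sigma\le J$.

Let $u$ be such a cell at distance $\rho\ge1$ from the rim, and let $r$ attain the maximum defining $c(u)$. Then $d(u)\le d(r)-\|r-u\|+J$. Join $r$ to $u$ by $\|r-u\|$ steps between touching cells, using one diagonal segment and one axis-parallel segment, with the longer segment last. Each step lowers $d$ by at most one, and a step out of a stuck cell does not lower it. So at most $J$ stuck cells precede $u$ on this route. In particular, in one of eight directions, the $\lceil\rho/2\rceil$ cells preceding $u$ include at most $J$ stuck cells. Assign this direction to $u$.

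Cover the cells with $2^i\le\rho<2^{i+1}$ by $O(L/2^i)$ squares of side $\lceil2^{i-1}\rceil$. Within a square, a directed line contains at most $J+1$ of the cells in this range assigned its direction, as one sees by considering the last of them. Each square meets $O(2^i)$ directed lines. This gives $O(JL)$ cells for each $i$. Summing over $i$ and adding the $O(L)$ rim cells proves the bound.

**Step 3 (Extract $\xi$ and $I$).** For an edge $a$ of $T'$, let $U_a$ be the set of cells that $h'$ maps into the subtree below $a$. The sets $\partial U_a$ share no points, because a Lipschitz map into a tree takes at most two values around a point.

The set $U_a$ meets the rim in an interval. Let $U_a^0$ be its component containing that interval, and let $M_a$ be the component of $S\setminus U_a^0$ containing the rest of the rim. By (D), $\partial M_a$ is an arc. It is contained in $\partial U_a$ and has the endpoints prescribed by $\tau'$. These arcs form a diagram $\xi\subseteq H$ of type $\tau'$.

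Let $h_\xi$ be the region map of $\xi$. On the two sides of $\partial M_a$, both $h'$ and $h_\xi$ take the two ends of $a$, with the parent end on the side of $M_a$. Let $I$ be the set of cells where the depths of $h'$ and $h_\xi$ differ in parity. Then no cell of $I$ has a side on $\xi$, and $\partial I=H\setminus\xi$. So Lemma 5 applies. □

#### A.2.4 A Path That Loses Little Weight

Lemma 6 requires a crossing arc, so we must keep strips from becoming empty.

A row is *blank* if it lies in one district. A *run* is a maximal set of consecutive blank rows in the same district. Consider a run of $r$ rows in a district $D$ that does not contain the bottom row of the grid. The row below it has a cell outside $D$, and we call any such cell a *base*. An *antenna* gives the first $s$ cells above a base to the district of the base, where $0\le s\le r-1$. It is *long* if $s\ge r-2$.

Installing antennas on any set of bases yields a plan, for three reasons. What remains of each run is connected through its top row. No antenna cell is adjacent to a cell of $D$ outside the run. Finally, no base belongs to an antenna. Consequently, antennas can be grown and retracted by flips.

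**Lemma 7.** *Let $\mathbf y_0,\dots,\mathbf y_N$ be a path of flips. There is a path of flips from $\mathbf y_0$ in which each plan is some $\mathbf y_t$ with at most two antennas per run. Whenever $t>0$, every run not containing the bottom row has a long antenna. The path can end at $\mathbf y_N$ with any prescribed choice of one long antenna in each such run.*

*Proof.* First grow long antennas in $\mathbf y_0$. We can pass between any two choices of long antennas by adjusting lengths, or by growing a new antenna before retracting the old one. It thus suffices to find, for consecutive plans $\mathbf y$ and $\mathbf y'$, choices of long antennas for which the resulting plans are equal or differ by one flip. Let $u$ be the flipped cell. It has a neighbor in its old district and a neighbor in its new district.

Suppose the row of $u$ is blank in neither plan. Then the runs are the same. If a run of $D$ lies directly above $u$, it has a base other than $u$. Otherwise the rest of the row would be in $D$, the cell $u$ would be outside $D$ in both plans, and only its lower neighbor could be outside $D$, which is impossible. So we can use the same antennas in both plans.

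Now suppose, by symmetry, that the row is blank in $\mathbf y'$, with district $D$. In $\mathbf y$, the cell $u$ has a neighbor $u'$ in its own district, directly above or below it. The runs of $\mathbf y'$ that avoid this row are runs of $\mathbf y$, and they can use the same bases in both plans, different from $u$. For the run of $\mathbf y'$ containing the row, there are three cases.

1. It is a single row. It needs no antenna cells.
2. It extends a run of $\mathbf y$ with $r$ rows, and $u'$ is below $u$. Use an antenna of length $r-1$ on $u$ in $\mathbf y$, and one of length $r$ on $u'$ in $\mathbf y'$. The resulting plans are equal.
3. It extends a run of $\mathbf y$ with $r$ rows, and $u'$ is above $u$. Use the same antenna of length $r-1$ in both plans, or none if the run contains the bottom row.

In cases 1 and 3, the resulting plans differ by the flip of $u$. □

**Lemma 8.** *There is a plan $\mathbf x^*$ such that every plan $\mathbf x$ is joined to $\mathbf x^*$ by flips through plans $\mathbf z$ with $g([\mathbf z])\ge e^{-O(\Delta)}g([\mathbf x])$.*

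*Proof.* Form a graph $\hat G$ from $G$ as follows. In each regular strip of $\mathbf x$, contract each region to a node. In each empty strip, contract the first column to one node and the rest to another.

The graph $\hat G$ is 2-connected. Deleting an uncontracted cell leaves it connected because $G$ is 2-connected. If we delete a contracted node of a strip, one side column of that strip survives and joins the parts above and below. Every other node of the strip is adjacent to one of those parts.

Let $\mathbf x^\dagger$ be the plan in which the first $n-1$ cells of the top row are districts by themselves. Both $\mathbf x$ and $\mathbf x^\dagger$ are plans of $\hat G$. By Akitaya *et al.* (2023, Theorem 5), they are joined by flips in $\hat G$. Each such flip is a cluster move in $G$ within one strip. Lemma 2 converts them into a path of flips $\mathbf x=\mathbf y_0,\dots,\mathbf y_N=\mathbf x^\dagger$ in $G$. For each $t$, outside at most one *active* strip, no contracted node is divided between districts of $\mathbf y_t$.

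Apply Lemma 7 to this path. Then apply it upside down to the resulting path. The only run of $\mathbf x^\dagger$ contains the bottom row, so we may end at a fixed plan $\mathbf x^*$, namely $\mathbf x^\dagger$ with one fixed long downward antenna. Each plan $\mathbf z$ on the final path arises from some $\mathbf y_t$ by changing only blank rows. It has two further properties.

- In a strip that is empty for $\mathbf y_t$, the plan $\mathbf z$ has at most four antennas, and hence at most $20b$ inner cut edges.
- If $t>0$, then $\mathbf z$ has no empty strip. Indeed, a run containing the bottom row receives a long antenna in the second pass, and every other run receives one in the first.

By Lemma 3, only $O(n)$ strips are active or are singular for one of $\mathbf x$, $\mathbf y_t$ and $\mathbf z$. By (4), these strips contribute a factor of at least $e^{-O(n\kappa)}$ to $g([\mathbf z])/g([\mathbf x])$. We claim that every other strip $S$ satisfies
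$$\zeta_S(\mathbf z)\ge e^{-O(\theta)}\zeta_S(\mathbf x).$$

If $S$ is empty for $\mathbf z$, then $t=0$ and $S$ is empty for $\mathbf x$, so both factors equal one.

If $S$ is regular for both $\mathbf y_t$ and $\mathbf x$, it has no blank row in $\mathbf y_t$. So $\mathbf z$ agrees with $\mathbf y_t$ there, and its diagram consists of some of the arcs of $\mathbf x$. Lemma 6(i) applies.

In the remaining cases, $S$ is regular for $\mathbf z$, and its diagram has at most $20b$ edges. The diagram comes either from antennas or from the line beside the first column. If $S$ is regular for $\mathbf x$, Lemma 6(ii) applies. If it is empty for $\mathbf x$, then $\zeta_S(\mathbf z)\ge e^{-20bW}$ while $\zeta_S(\mathbf x)=1$.

Multiplying over at most $L/b$ strips and using (4) completes the proof. □

#### A.2.5 The Spectral Gap

For a real function $f$ on plans, put
$$\mathcal E(f)=\sum_{\{\mathbf v,\mathbf v'\}\text{ a flip}}\min\{g(\mathbf v),g(\mathbf v')\}\,\big(f(\mathbf v)-f(\mathbf v')\big)^2.$$
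For a set $F$ of plans, let $f_F$ be the $g$-weighted mean of $f$ on $F$, and let $\mathcal E_F(f)$ be the part of the sum with both plans in $F$.

Suppose $F$ is connected by flips, has at most $e^a$ elements, and has weights within a factor $e^a$ of one another. The Cauchy–Schwarz inequality along a simple path gives
$$\sum_{\mathbf v\in F}g(\mathbf v)(f(\mathbf v)-f_F)^2\le e^{3a}\mathcal E_F(f).\tag{5}$$

*Within a class.* By Lemma 4, inequality (5) holds with $a=\kappa$ when the diagram in one regular strip varies within its type and everything else is fixed. Under a product measure, the variance is at most the sum of the expected conditional variances in the separate coordinates (the Efron–Stein inequality). Hence every class $F$ satisfies
$$\sum_{\mathbf v\in F}g(\mathbf v)(f(\mathbf v)-f_F)^2\le e^{3\kappa}\mathcal E_F(f).\tag{6}$$

*Between adjacent classes.* Suppose a flip in a strip $S$ leads from a class $F$ to a class $F'$. In every regular strip other than $S$, replace the diagram in both plans by the same arbitrary diagram of its type. This gives a matching of flips $(\mathbf u,\mathbf u')$ between $F$ and $F'$ with
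$$\sum\min\{g(\mathbf u),g(\mathbf u')\}\ge e^{-3\kappa}g(F).$$
For each pair, write
$$f_F-f_{F'}=\big(f_F-f(\mathbf u)\big)+\big(f(\mathbf u)-f(\mathbf u')\big)+\big(f(\mathbf u')-f_{F'}\big).$$
Squaring, summing with these weights and using (6), we obtain
$$g(F)\,(f_F-f_{F'})^2\le e^{O(\kappa)}\mathcal E(f).\tag{7}$$

*All classes.* Let $F^*=[\mathbf x^*]$. By Lemma 8, each class $F$ is joined to $F^*$ by a sequence of adjacent classes, all of weight at least $e^{-O(\Delta)}g(F)$. We may take these classes distinct, so by Lemma 3 there are $e^{O(\Delta)}$ of them. Inequality (7) and the triangle inequality give
$$g(F)(f_F-f_{F^*})^2\le e^{O(\Delta)}\mathcal E(f).$$
Adding (6) and summing over all classes,
$$\sum_{\mathbf v}g(\mathbf v)\big(f(\mathbf v)-f_{F^*}\big)^2\le e^{O(\Delta)}\mathcal E(f).\tag{8}$$

Restoring $\Psi$ multiplies each weight by a number in $[e^{-\Lambda},1]$, which costs at most a factor $e^\Lambda$ in (8). By (3), the spectral gap of $P$ is then at least $c_0m^{-2}e^{-\Lambda-O(\Delta)}$, and every eigenvalue is at least $-1+2c_0m^{-2}$.

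A reversible chain with absolute spectral gap $\gamma_*>0$ satisfies
$$t_{\rm mix}(\varepsilon)\le\big\lceil\gamma_*^{-1}\log\big(1/(\varepsilon\min\pi)\big)\big\rceil$$
(Levin and Peres, 2017, Chapter 12). Here $\log(1/\min\pi)=O((1+W)m+\Lambda)$. It remains to choose $k$ in
$$\Delta=\Big(\frac1{k^2}+\frac Wk\Big)m\log^2m+(1+W)\,nk^6L.$$

For (a), take $k=\lfloor(L/n)^{1/8}\rfloor$, which gives $\Delta=O(n^{1/4}m^{7/8}\log^2m)$. For (b), take $k=\lfloor(L/n)^{1/7}\rfloor$, which gives $\Delta=O((1+W)n^{1/7}m^{13/14}\log^2m)$. If $k\ge2$, the standing assumptions $k^6\le L$ and $n\le L$ hold.

If $k<2$, then $n>2^{-8}L$. In this case apply (5) to all of $\Omega(G,n)$, which is connected by flips, with $a=O((1+W)m)$. This gives both stated bounds. □

### A.3 Proof of Proposition 1

Call the $L$ edges of weight zero the *river*. For a plan, let $\rho$ be the number of cut edges on the river and $s$ the number of other cut edges. Put $\delta=q/4$, and define
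$$A_0=\{\rho<\delta L\},\qquad A_1=\{\rho>(1-\delta)L\}.$$
Let $M$ be the set of remaining plans.

With two districts, the cut is a simple curve that is closed or has both ends on the perimeter. We claim that $s\ge\delta\rho$ outside $A_1$. Assume $\rho>0$.

- If the curve joins the left and right sides, it crosses every column, so $s\ge L-\rho\ge\delta L$.
- If it ends on the top or bottom, then $s\ge L/2$.
- Otherwise it crosses each column an even number of times, so $s\ge\rho$.

Hence at most $(L+1)^2\,4^{s(1+1/\delta)}$ plans outside $A_1$ have a given value of $s$. With $W=1+(1+1/\delta)\log4$, their total weight is at most $(L+1)^2e^{-s}$. Therefore
$$g(A_0)=O(m),\qquad g(M)=O\big(me^{-\delta^2L}\big).$$
Also $g(A_1)\ge1$, by cutting along the river, and $g(A_0)\ge e^{-2W}$, by cutting off a corner cell.

A step from $A_0$ to $A_1$ requires more than $(1-2\delta)L$ uncut river edges to be left off in Step 1. By Hoeffding's inequality, this has probability at most $e^{-q^2L/2}$. Using reversibility for the steps into $M$,
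$$\sum_{\mathbf v\in A_0}g(\mathbf v)P(\mathbf v,A_0^c)\le g(M)+g(A_0)e^{-q^2L/2}\le e^{-c'L}$$
for some $c'>0$ and all large $L$.

Both $A_0$ and its complement have weight at least $e^{-2W}$. So the bottleneck ratio $\Phi$ of the chain is at most $e^{2W-c'L}$. The bound $t_{\rm mix}(1/4)\ge1/(4\Phi)$ (Levin and Peres, 2017, Chapter 7) finishes the proof. □
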